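\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Logarithmic Regret in Multi-armed Bandits\\
with Composite and Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits in which each reward is paid in parts over an
unknown, arm-dependent period, and only the sum of the parts due in each time
slot is observed. The known logarithmic regret bound for this model requires a
finite mean delay $d_1$ and carries an additive term $\exp(O(d_1^2))$. We
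determine the optimal trade-off between the additive term and the coefficient of
$\log T$. For every $\lambda\in(0,1]$, we give an algorithm whose additive term
grows as $e^{\lambda d_1}$ and whose coefficient is
$O(\sum_i 1/\sqrt{\Delta_i\min\{\Delta_i,\lambda\}})$, where the $\Delta_i$ are
the reward gaps. A lower bound matches this coefficient up to an absolute
constant. In particular, for $A\ge1$, the best additive term that can accompany
$A\sum_i\log T/\Delta_i$ is $\exp(\Theta(d_1/A^2))$. A second algorithm attains
the Bernoulli Lai--Robbins constant. Both algorithms have logarithmic regret on
every instance, with no moment or tail condition on the delay.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly selects
one of $N$ arms and competes with the arm of largest mean. When rewards are seen
at once, the optimal regret after $T$ slots is of order
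$\sum_i\log T/\Delta_i$, where $\Delta_i$ is the gap between arm $i$ and the
best arm \citep{lai,auer}. Many actions, however, pay off gradually. A retailer
who runs a different promotion each day sees only daily sales, and each day's
figure mixes the effects of many earlier promotions. Such feedback is called
\emph{composite and anonymous}.

\citet{wang} showed that logarithmic regret is possible in this model without
any knowledge of the delays. Their ARS-UCB algorithm has a guarantee of the form
\begin{equation}\label{eq:form}
\Reg(T)\le A\sum_{i=2}^N\frac{\log T}{\Delta_i}+c(d_1)
\end{equation}
for any chosen $A>32$, where $d_1$ measures the mean delay. The additive term
does not depend on $T$, but the value produced by their proof is at least
$\exp(128d_1^2/A)$.\footnote{See Theorem 1 and the proof of Lemma 2 in
arXiv:2012.07048, with $A=8\alpha$. Their additive term also depends on $N$, on
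the round sizes and on a variance parameter $d_2$.} The bound says nothing until
$T$ exceeds this value, and nothing at all if $d_1=\infty$. This leaves open how
small the two terms of \eqref{eq:form} can be simultaneously, and whether a
moment condition is needed.

This paper answers both questions. The contributions are as follows.
\begin{enumerate}
\item We propose the Audited Elimination (AE) algorithm. Given
$\lambda\in(0,1]$, and knowing neither the delays nor the horizon, it has regret
\[
O\Big(\sum_{i=2}^N\frac{\log T}{\sqrt{\Delta_i\min\{\Delta_i,\lambda\}}}
+\frac{Nd_1}{\lambda}\Big)+e^{\lambda d_1}.
\]
Here $d_1$ can be replaced by a quantity $d_*\le d_1$ that is finite on every
instance (Theorem~\ref{thm:ae}).

\item We prove that this coefficient of $\log T$ is optimal up to an absolute
constant, for every $\lambda$ and all gaps in $(0,1/10]$, among policies whose
additive term grows as $e^{\lambda d_1}$ (Theorem~\ref{thm:lb}).

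\item We show that a KL version of ARS-UCB attains the Bernoulli Lai--Robbins
constant on every instance. With another tuning it satisfies \eqref{eq:form}
with $c(d_1)=e^{O(d_1)}$ for any $A>1/2$ (Theorem~\ref{thm:kl}).
\end{enumerate}
Together, these results show that for $A\ge1$ the optimal additive term in
\eqref{eq:form} is $\exp(\Theta(d_1/A^2))$ as $d_1\to\infty$
(Corollary~\ref{cor}). The exponent thus improves in both $d_1$ and $A$, and no
subexponential term is possible.

\subsection{Related Works}

If each reward arrives with the identity of its arm, delay adds a term that is
linear in its mean \citep{joulani} or in its quantiles \citep{lancewicki}.
\citet{manegueu} treat labelled but censored rewards with arm-dependent,
polynomially decaying delay tails. They obtain logarithmic regret, and show that
the worst-case regret cannot adapt to the tail exponent. All these algorithms
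use the labels.

Aggregated anonymous feedback was introduced by \citet{pike}. Given a known
bound $d$ on the mean delay, their algorithm has regret
$O(\sum_i[\log T/\Delta_i+d\log(1/\Delta_i)])$. \citet{garg} allow composite
rewards with a known interval size, and \citet{pedramfar} prove $T^{2/3}$-type
bounds for submodular rewards. To our knowledge, \eqref{eq:form} is the best
previous gap-dependent bound for unknown arm-dependent delays. The adversarial
version of the model, which we do not consider, is studied by \citet{cesa},
\citet{wang} and \citet{wan}.

We borrow several ideas. Phased elimination with squared horizons is from
\citet{ortner}. Bounding the reward that enters and leaves a block is from
\citet{pike} and \citet{wang}, and the former also insert buffer periods between
phases. Giving rejected arms further chances is familiar from corruption-robust
bandits \citep{lykouris,gupta}. Our second algorithm combines the rounds of
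\citet{wang} with the index of \citet{garivier}. Without delay, growing rounds
were already known to preserve sharp constants \citep{agrawal,auer}. The main new
ingredients are the audit of Section~\ref{sec:ae} and the hidden-reward
construction of Section~\ref{sec:lb}.

\section{Stochastic MAB with Unknown Reward Spread}

\subsection{Model Setting}

We use the stochastic model of \citet{wang}. An instance consists of $N\ge2$
distributions on $\{\bm r\in\mathbb R_+^\infty:\|\bm r\|_1\le1\}$. In slot $t$
the player pulls an arm $a(t)$, chosen from earlier observations and private
randomness. This draws a fresh vector $\bm r(t)$ from the distribution of that
arm. The coordinate $r_\tau(t)$ is paid in slot $t+\tau$, and we call $\tau\ge1$
its \emph{lag}. The coordinates may be arbitrarily dependent. In slot $t$ the
player observes only
\[
Y(t)\triangleq\sum_{u<t}r_{t-u}(u).
\]
Let $\bm\mu_i$ be the mean vector of arm $i$, and let
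$s_i\triangleq\|\bm\mu_i\|_1$. We assume $s_1>s_2\ge\dots\ge s_N$ and put
$\Delta_i\triangleq s_1-s_i$. The regret is
$\Reg(T)\triangleq\sum_i\Delta_i\E[N_i(T)]$, where $N_i(T)$ counts the pulls of
arm $i$ up to slot $T$. Logarithms are natural unless a base is shown.

With $q_i(k)\triangleq\sum_{\tau\ge k}\mu_{i,\tau}$, define
\[
d_1\triangleq\sum_{k\ge1}\max_i q_i(k),\qquad
d(w)\triangleq\sum_{k\ge1}\max_i\big(q_i(k)-q_i(k+w)\big).
\]
The first quantity is the delay measure of \citet{wang}, and it may be infinite.
The second bounds the mean reward that an interval of $w$ slots receives from
earlier pulls. It is nondecreasing in $w$. Since $q_i(k)\to0$, telescoping gives
\begin{equation}\label{eq:d}
\max_i\sum_{k\le w}q_i(k)\le d(w)\le
\min\Big\{d_1,\ \sum_i\sum_{k\le w}q_i(k)\Big\}.
\end{equation}
In particular, $d(w)=o(w)$ on every instance.

\subsection{AE Algorithm}\label{sec:ae}

An additive term $e^{\lambda d_1}$ pays for the whole game unless
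$d_1\le D\triangleq\log T/\lambda$. So the task is to discard an arm of gap
$\Delta$ safely under mean delays up to $D$. If we pull it $n$ times and average
the observations in those slots, the bias can be $D/n$. This approach needs
$n\Delta\gtrsim D$, and so costs regret $D$.

It is cheaper to keep watching after the $n$ pulls, while playing a good arm.
Within $W\approx D/\Delta$ slots, the reward still unpaid is a small fraction of
$n\Delta$. The shortfall $n\Delta$ then only has to exceed the noise
$\sqrt{W\log T}$, which costs
$\sqrt{D\log T/\Delta}=\log T/\sqrt{\lambda\Delta}$. The difficulty is that the
good arm and its mean must be learned from the same feedback. AE therefore works
in stages, each of which supplies a more accurate \emph{leader} for the next.

Fix an integer $L$. For a stage $j\ge0$ and a level $0\le k\le j$, let
\[
\eps=4^{-k},\qquad n=L2^j8^k,\qquad W=L4^{j+k},\qquad V=L8^j2^k.
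\]
These satisfy
\begin{equation}\label{eq:par}
n/W=W/V\le1,\qquad n\eps=\sqrt{WL}=V4^{-j}=L2^{j+k}.
\end{equation}
The \emph{$(j,k)$-audit} of arm $i$ against the leader $\ell$ uses two
consecutive intervals. In $I_0$, of length $V$, it plays $\ell$. In $I_1$, of
length $W$, it plays $i$ for $n$ slots and then $\ell$. Writing
$Y(I)\triangleq\sum_{t\in I}Y(t)$, it estimates $s_\ell-s_i$ by
\[
\hat\delta\triangleq\frac1n\Big(\frac WV\,Y(I_0)-Y(I_1)\Big).
\]
Algorithm~\ref{alg:ae} audits every active arm, including the leader, at finer
and finer levels. A rejection is permanent only once $\lambda4^j\ge1$.

\begin{algorithm}[t]
\caption{Audited Elimination (AE)}\label{alg:ae}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda\in(0,1]$.
\FOR{epoch $m=0,1,\dots$}
\STATE $H=2^{2^m}$, $L=600\log_2H$, $\mathcal A=\{1,\dots,N\}$, $\ell=$ any arm.
\STATE Run the next loop, interrupting it after exactly $H$ slots.
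\FOR{stage $j=0,1,\dots$}
\FOR{$i\in\mathcal A$}
\STATE For $k=0,\dots,j$, run the $(j,k)$-audit of $i$ against $\ell$. As soon as
$\hat\delta>4^{-k}$, reject $i$ and skip its remaining levels.
\ENDFOR
\STATE Let $\mathcal S$ be the set of arms in $\mathcal A$ not rejected in this stage.
\IF{$\mathcal S\ne\emptyset$}
\STATE Let $\ell$ be an arm of $\mathcal S$ with the smallest $\hat\delta$ at level $j$.
\STATE If $\lambda4^j\ge1$, set $\mathcal A=\mathcal S$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, let $\kappa\triangleq\min\{\lambda,\Delta_2\}^2/6400$ and
\[
d_*\triangleq\max\big(\{0\}\cup\{d(w):w\ge1,\ d(w)>\kappa w\}\big).
\]
By \eqref{eq:d}, $d_*$ is always finite and $d_*\le d_1$.

\begin{theorem}\label{thm:ae}
There is an absolute constant $C$ such that, for every $\lambda\in(0,1]$, every
instance and every $T\ge1$, AE satisfies
\[
\Reg(T)\le C\sum_{i=2}^N\frac{\log T}{\sqrt{\Delta_i\min\{\Delta_i,\lambda\}}}
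+\frac{CNd_*}{\lambda}+e^{\lambda d_*}.
\]
\end{theorem}

\begin{remark}
Arms with $\Delta_i\le\lambda$ contribute $O(\log T/\Delta_i)$, as they do
without delay. Only the arms with larger gaps pay for a smaller exponent. We have
not optimized the numerical constants.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:ae}]
The bias of an audit is asymmetric. Delay can make an arm look worse by only
$O(d_1/W)$, although it can make it look better by $O(d_1/n)$. Hence the best arm
is never rejected once $L4^j\gtrsim d_1$, and later leaders have gap
$O(4^{-j})$. By \eqref{eq:par}, playing such a leader during an audit costs
$O(n\eps)$. Arm $i$ then costs $O(L2^j/\sqrt{\Delta_i})$ in stage $j$, apart from
a summable error due to the optimistic bias. It is removed when
$4^j\approx1/\min\{\lambda,\Delta_i\}$. Appendix~\ref{app:ae} has the full proof.
\end{proof}

\section{Regret Lower Bound}\label{sec:lb}

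The next theorem shows that the coefficient in Theorem~\ref{thm:ae} must be paid
even on instances whose rewards do not spread at all.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let
$\lambda\in(0,1]$, and suppose that a policy satisfies
\[
\Reg(T)\le B(s_1,\dots,s_N)\big(\sqrt T+e^{\lambda d_1}\big)
\]
for some finite function $B$, all $T$, and all instances with bounded lags. Then
for any gaps $\Delta_2,\dots,\Delta_N\in(0,1/10]$ there is an instance with these
gaps, paying all rewards at lag one, on which
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\log T}\ge
c\sum_{i=2}^N\frac1{\sqrt{\Delta_i\min\{\Delta_i,\lambda\}}}.
\]
\end{theorem}

AE meets the hypothesis, because $\log T\le\sqrt T$ and
$d_1\le e^{\lambda d_1}/\lambda$. So the two theorems match.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lb}]
Give all arms smooth noise. Make arm $i$ optimal by adding a reward of mean
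$2\Delta_i$, cut into small pieces that arrive at random over $w$ slots. Then
$d_1=O(1+\Delta_iw)$, while $n$ pulls of arm $i$ yield divergence only
$O(\Delta_i^2n\min\{1,n/w\})$. For $w$ up to about $\log T/(\lambda\Delta_i)$,
the hypothesis forces this divergence to be $\Omega(\log T)$.
Appendix~\ref{app:lb} has the full proof.
\end{proof}

\section{Sharp Leading Constants}

\subsection{ARS-KL Algorithm}

We now turn to the other end of the trade-off, where the coefficient of $\log T$
is as small as possible. Let $\kl$ be the Bernoulli relative entropy, and put
\[
U(x,y)\triangleq\sup\{z\in[x,1]:\kl(x,z)\le y\},\qquad
\beta(t)\triangleq\log t+\sqrt{\log t}.
\]
The function $U$ is nondecreasing in both arguments. As in ARS-UCB, the $k$-th
\emph{round} of an arm consists of $f(k)$ consecutive pulls. Let
$F(k)\triangleq\sum_{l\le k}f(l)$, let $M_{i,k}$ be the sum of the observations
in the first $k$ rounds of arm $i$, and let
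$\hat s_{i,k}\triangleq\min\{1,M_{i,k}/F(k)\}$. Algorithm~\ref{alg:kl} uses the
index
\[
u_{i,k}(t)\triangleq U\Big(\hat s_{i,k},\frac{\beta(t)}{F(k)}\Big)
+\eta\sqrt{\frac{\beta(t)}{F(k)}}.
\]

\begin{algorithm}[t]
\caption{Adaptive Round-Size KL-UCB (ARS-KL)}\label{alg:kl}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, $\eta\ge0$.
\STATE Play one initial round of each arm $i$, and set $k_i=1$.
\LOOP
\STATE At the current slot $t$, choose $i$ maximizing $u_{i,k_i}(t)$.
\STATE Increase $k_i$ by one, and play $i$ for $f(k_i)$ slots.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:kl}
(a) With $\eta=0$ and $f(k)=\lceil e^{\sqrt k}\rceil$, on every instance ARS-KL
satisfies
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\le
\sum_{i=2}^N\frac{\Delta_i}{\kl(s_i,s_1)}.
\]
(b) For every $A>1/2$ there is $\eta>0$ such that, with
$f(k)=\lceil(1+\eta)^k\rceil$, for every instance and every $T\ge1$,
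\[
\Reg(T)\le A\sum_{i=2}^N\frac{\log T}{\Delta_i}+C_{A,N}\,e^{C_Ad_1}.
\]
The constants depend only on their subscripts.
\end{theorem}

\begin{remark}\label{rem:lr}
\citet{lai} show that a policy with regret $o(T^a)$ for all $a>0$, on all
Bernoulli bandits with a unique best arm, has
$\liminf\Reg(T)/\log T\ge\sum_{i\ge2}\Delta_i/\kl(s_i,s_1)$. Hence (a) is exactly
optimal whenever the totals $\|\bm r\|_1$ are Bernoulli with means in $(0,1)$,
however they are spread. Indeed, fix each arm's law of $\bm r$ given
$\|\bm r\|_1=1$ and vary the means. A player who sees the totals can simulate our
feedback on this family.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:kl}]
Reward from earlier rounds can only raise the index of the best arm. The reward
that its own rounds lose is $o(F(k))$, and is $O(\sqrt{d_1F(k)})$ for geometric
rounds. For the other arms, we must bound the reward entering rounds whose start
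times are adaptive. Only polylogarithmically many start times are possible, so a
union bound costs $O(N\log\log T)$. Appendix~\ref{app:kl} has the full proof.
\end{proof}

\subsection{The Optimal Additive Term}

Fix $N\ge2$. Call $c:[1,\infty)\to[1,\infty)$ \emph{$A$-attainable} if a single
policy has $\Reg(T)\le A\sum_{i\ge2}\log T/\Delta_i+c(D)$ for all $T$, all
$D\ge1$ and all instances with $d_1\le D$. Nothing is $A$-attainable for
$A<1/2$, by Remark~\ref{rem:lr} with means close to $1/2$.

\begin{corollary}\label{cor}
There are absolute constants $c_-,c_+>0$ such that:
\begin{enumerate}
\item[(i)] for $A\ge1/2$, every $A$-attainable $c$ has
$\liminf_{D\to\infty}\frac{\log c(D)}D\ge c_-/A^2$;
\item[(ii)] for $A\ge1$, some $A$-attainable $c$ has
$\limsup_{D\to\infty}\frac{\log c(D)}D\le c_+/A^2$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Conclusion}

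With unknown composite and anonymous delays, logarithmic regret is possible on
every instance, but it forces an additive term exponential in the mean delay. We
determined the trade-off between that exponent and the coefficient of $\log T$ up
to absolute constants. We do not know whether the term $Nd_*/\lambda$ in
Theorem~\ref{thm:ae} is necessary. The exact instance-optimal constant for totals
that are not Bernoulli also remains open.

\appendix
\section*{Appendix}

Each lemma is stated where it is used and proved at the end of its section. We
first record two standard inequalities and some notation.

\begin{itemize}
\item \citep{freedman} Let $S$ be a sum of martingale differences bounded by $1$
in absolute value, whose conditional variances sum to at most $v$. Then
$\Pr[|S|\ge y]\le2\exp(-y^2/(2v+2y))$.
\item \citep{hoeffding} Let $\bar X$ be the average of $n$ independent
$[0,1]$-valued variables, and let $\mu=\E\bar X$. Then
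$\Pr[\bar X\le x]\le e^{-n\kl(x,\mu)}$ for $x\le\mu$, and
$\Pr[\bar X\ge\mu+x]\le e^{-2nx^2}$ for $x\ge0$. The first bound implies
$\Pr[U(\bar X,y)<\mu]\le e^{-ny}$.
\end{itemize}

For a fixed interval $I=\{b+1,\dots,b+w\}$, let $X_u\in[0,1]$ be the part of
$\bm r(u)$ paid in $I$, so that $Y(I)=\sum_uX_u$. Let $\bar X_u$ be its
conditional mean given the private randomness and $\bm r(1),\dots,\bm r(u-1)$.
Put
\[
\bar Y(I)\triangleq\sum_u\bar X_u=\sum_{t\in I}\sum_{u<t}\mu_{a(u),t-u}.
\]
Directly from the definitions,
\begin{equation}\label{eq:means}
\bar X_{b+1-k}=q_{a(b+1-k)}(k)-q_{a(b+1-k)}(k+w),\qquad
\bar X_{b+x}=s_{a(b+x)}-q_{a(b+x)}(w-x+1)
\end{equation}
for $1\le k\le b$ and $1\le x\le w$. Thus the pulls before $I$ contribute between
$0$ and $d(w)$ to $\bar Y(I)$.

\section{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

Fix an epoch with parameters $H$ and $L$. Let $\mathcal E$ be the event that
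\[
|Y(I)-\bar Y(I)|\le\sqrt{wL}/8
\]
for every interval $I$ in the epoch whose length $w$ satisfies $w\ge L$ and
$d(w)\le w$.

\begin{lemma}\label{lem:conc}
$\Pr[\mathcal E]\ge1-2/H$.
\end{lemma}

\begin{lemma}\label{lem:audit}
Suppose $d(L16^j)\le d\le L4^j/4$. On $\mathcal E$, every completed
$(j,k)$-audit of $i$ against $\ell$ satisfies
\[
-\frac\eps2-\frac dn\le\hat\delta-(s_\ell-s_i)\le\eps.
\]
For $k=j$, the left-hand side is at least $-3\eps/4$.
\end{lemma}

Let $j_0$ be the least $j\ge0$ with $\lambda4^j\ge1$. For $i\ge2$, let $J_i$ be
the least $j>j_0$ with $4^j\Delta_i>10$. Then
\begin{equation}\label{eq:J}
4^{J_i}\le40/\min\{\lambda,\Delta_i\}.
\end{equation}
Put $J=J_2=\max_iJ_i$ and $d=d(L16^J)$. By \eqref{eq:J}, $\kappa L16^J\le L/4$,
so the definition of $d_*$ gives
\begin{equation}\label{eq:dstar}
d\le\max\{d_*,L/4\}.
\end{equation}
Call the epoch \emph{long} if $4\lambda d\le L$, and \emph{short} otherwise.
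Steps 1--3 concern a long epoch on the event $\mathcal E$. The \emph{cost} of a
set of slots is the sum of $\Delta_{a(t)}$ over it. Interrupting an audit at the
end of the epoch only lowers its cost.

\paragraph{Step 1: leaders and elimination.}
Let $j_1$ be the least $j\ge0$ with $4d\le L4^j$. Since the epoch is long,
$j_1\le j_0$. Lemma~\ref{lem:audit} applies in the stages $j_1\le j\le J$. There,
every audit of arm 1 has $\hat\delta\le s_\ell-s_1+\eps\le\eps$, so arm 1 is not
rejected. No arm is removed before stage $j_0$, so arm 1 stays in $\mathcal A$.

Let $\ell'$ be the leader selected at the end of such a stage. Comparing its
level-$j$ estimate with that of arm 1 gives
\[
s_\ell-s_{\ell'}-\tfrac34\,4^{-j}\le s_\ell-s_1+4^{-j},
\]
so $\Delta_{\ell'}\le2\cdot4^{-j}$. Call a stage $j\le J$ \emph{regular} if
$j>j_1$ or $j=j_1=0$. The leader used in a regular stage therefore satisfies
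\begin{equation}\label{eq:leader}
\Delta_\ell\le8\cdot4^{-j}.
\end{equation}

If arm $i$ passes level $j$ of a regular stage, then
$\Delta_i-\Delta_\ell-\frac34 4^{-j}\le4^{-j}$, and so
$\Delta_i\le10\cdot4^{-j}$. Stage $J_i$ is regular and its rejections are
permanent. Hence arm $i$ is active only in stages $j\le J_i$. The leader always
belongs to $\mathcal A$, and $\mathcal A$ is never empty. After stage $J$ we thus
have $\mathcal A=\{1\}$ and $\ell=1$, and the rest of the epoch costs nothing.

\paragraph{Step 2: stages that are not regular.}
The audits of one arm in stage $j$ last at most
\begin{equation}\label{eq:len}
\sum_{k\le j}2L8^j2^k\le4L16^j
\end{equation}
slots. If $j_1=0$, all stages up to $J$ are regular. Otherwise $4^{j_1}<16d/L$,
and the stages $j\le j_1$ last $O(NL16^{j_1})=O(Nd^2/L)$ slots in total.

\paragraph{Step 3: regular stages.}
Fix a regular stage $j$, and write $n_k,\eps_k$ for the parameters at level $k$.
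An audit plays the leader at most $2V$ times. By \eqref{eq:par} and
\eqref{eq:leader}, the level-$k$ audit of $i$ costs at most
$n_k\Delta_i+16n_k\eps_k$.

Let $i\ge2$ be active, and let $k$ be the last level that it starts. Summing two
geometric series, its audits cost at most
\begin{equation}\label{eq:cost}
\tfrac87n_k\Delta_i+32n_k\eps_k.
\end{equation}
If $k\ge1$, it passed level $k-1$, so Lemma~\ref{lem:audit} gives
$\Delta_i-\Delta_\ell-2\eps_k-8d/n_k\le4\eps_k$. With \eqref{eq:leader},
\[
\Delta_i\le14\eps_k+8d/n_k.
\]
This also holds for $k=0$. There are two cases.
\begin{itemize}
\item If $\Delta_i\le28\eps_k$, then $2^k\le\sqrt{28/\Delta_i}$, and
\eqref{eq:cost} is at most $64L2^{j+k}\le340L2^j/\sqrt{\Delta_i}$.
\item Otherwise $28n_k\eps_k<n_k\Delta_i\le16d$. Then \eqref{eq:cost} is at most
$37d$. Moreover $d>n_k\eps_k\ge L2^j$, so $37d\le37d^2/(L2^j)$.
\end{itemize}

The audits of arm 1 cost nothing if $\ell=1$. If $\ell\ne1$, then by
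\eqref{eq:len} and \eqref{eq:leader} they cost at most
\[
4L16^j\Delta_\ell\le\frac{4L16^j(8\cdot4^{-j})^{3/2}}{\sqrt{\Delta_\ell}}
\le\frac{91L2^j}{\sqrt{\Delta_\ell}}.
\]
We charge this amount to the active arm $\ell$.

In total, each active arm $i\ge2$ is charged
$O(L2^j/\sqrt{\Delta_i}+d^2/(L2^j))$ in stage $j$. Sum this over $j\le J_i$ using
\eqref{eq:J}, and add Step 2. By Lemma~\ref{lem:conc}, the failure of
$\mathcal E$ adds at most $2$ in expectation. The expected cost of a long epoch
is therefore
\begin{equation}\label{eq:epoch}
O(L\Sigma+Nd^2/L),\qquad\text{where }
\Sigma\triangleq\sum_{i\ge2}\frac1{\sqrt{\Delta_i\min\{\Delta_i,\lambda\}}}\ge N-1.
\end{equation}

\paragraph{Step 4: summing over epochs.}
The theorem is trivial for $T=1$, so let $T\ge2$. If epoch $m\ge1$ starts by slot
$T$, then $2^{2^{m-1}}\le T$. Hence the values $L_m=600\cdot2^m$ of the epochs
started by $T$ sum to $O(\log T)$.

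In a long epoch with $d\le L/4$, the second term of \eqref{eq:epoch} is absorbed
by the first. In the other long epochs, \eqref{eq:dstar} gives
$d\le\min\{d_*,L/\lambda\}$. Splitting the sum at $L_m=\lambda d_*$,
\[
\sum_m\frac{\min\{d_*,L_m/\lambda\}^2}{L_m}\le\frac{4d_*}\lambda.
\]
In a short epoch $d>L/4$, so $d\le d_*$ and $600\log_2H<4\lambda d_*$. If $H$ is
the length of the last short epoch, then all short epochs together last at most
$2H\le H^2\le e^{\lambda d_*}$ slots. Adding these contributions proves the
theorem. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

For a fixed interval, the terms $X_u-\bar X_u$ are martingale differences bounded
by $1$. Their conditional variances sum to at most
$\bar Y(I)\le w+d(w)\le2w$. Take $y=\sqrt{wL}/8\le w/8$ in Freedman's inequality.
The failure probability is at most $2e^{-L/272}\le2H^{-3}$. The epoch is a
deterministic set of slots and contains at most $H^2$ intervals. \qed

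\subsection{Proof of Lemma~\ref{lem:audit}}

Write $\delta=s_\ell-s_i$. We have $L\le W\le V\le L16^j$, so
$d(W)\le d(V)\le d$. Also $d/W\le\eps/4$, so $\mathcal E$ applies to both $I_0$
and $I_1$. By \eqref{eq:d} and \eqref{eq:means},
\begin{equation}\label{eq:two}
|\bar Y(I_0)-Vs_\ell|\le d,\qquad \bar Y(I_1)\le Ws_\ell-n\delta+d.
\end{equation}

For a lower bound on $\bar Y(I_1)$, discard the nonnegative contributions of the
pulls before $I_0$. Suppose first that $\ell$ were played throughout
$I_0\cup I_1$. The $x$-th slot of $I_1$ would then contribute
$s_\ell-q_\ell(V+x)\ge s_\ell-d/V$, by \eqref{eq:d} and the monotonicity of
$q_\ell$. Now replace the first $n$ pulls of $I_1$ by arm $i$. This removes at
most $ns_\ell$, and by \eqref{eq:means} it adds
\[
ns_i-\sum_{x=W-n+1}^Wq_i(x)\ge ns_i-\frac nW\sum_{x=1}^Wq_i(x)\ge ns_i-\frac{nd}W.
\]
Since $W/V=n/W$, we obtain
\begin{equation}\label{eq:three}
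\bar Y(I_1)\ge Ws_\ell-n\delta-2nd/W.
\end{equation}

Let $\bar\delta$ be defined as $\hat\delta$, with $\bar Y$ in place of $Y$. By
\eqref{eq:two} and \eqref{eq:three},
\[
-\frac dW-\frac dn\le\bar\delta-\delta\le\frac{3d}W.
\]
On $\mathcal E$, \eqref{eq:par} gives
\[
|\hat\delta-\bar\delta|\le\frac1{8n}\Big(\frac WV\sqrt{VL}+\sqrt{WL}\Big)
\le\frac{\sqrt{WL}}{4n}=\frac\eps4.
\]
Both claims follow from $d/W\le\eps/4$ and the fact that $n=W$ when $k=j$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Let $\xi$ have density $\phi(x)=8\sin^2(4\pi x)$ on $[0,1/4]$. In the \emph{base
instance} $\nu$, a pull of arm $i$ pays $b_i+\xi$ at lag one, where
$b_i=1/10-\Delta_i$ and $\xi$ is drawn afresh. This instance has the required
gaps, and $d_1\le1$.

\begin{lemma}\label{lem:hide}
There is an absolute constant $C_0\ge1$ such that the following holds. Fix
$i\ge2$ and integers $n,w\ge1$ and $T\ge2n$. There is an instance $\nu'$ with lags
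at most $w$ and $d_1\le1+2\Delta_iw$, whose means equal those of $\nu$ except
that $s_i$ is raised by $2\Delta_i$. On it, every policy with
$\E_\nu[N_i(T)]\le n/2$ has
\[
\Reg_{\nu'}(T)\ge\frac{\Delta_iT}8\exp\big(-C_0\Delta_i^2\,n\min\{1,n/w\}\big).
\]
\end{lemma}

Fix $i\ge2$, and write $\Delta=\Delta_i$ and $c_1=1/(16C_0)$. For large $T$, take
\[
n=\Big\lfloor\frac{c_1\log T}{\sqrt{\Delta^3\min\{\Delta,\lambda\}}}\Big\rfloor,
\qquad
w=\begin{cases}1,&\Delta\le\lambda,\\
\lceil\log T/(4\lambda\Delta)\rceil,&\Delta>\lambda.\end{cases}
\]
In the first case $C_0\Delta^2n\le C_0c_1\log T$. In the second,
$C_0\Delta^2n^2/w\le4C_0c_1^2\log T$. Both bounds are at most $\frac14\log T$. In
both cases $\nu'$ has $d_1\le2+\log T/(2\lambda)$, and its mean vector $\bm s'$
does not depend on $T$. If $\E_\nu[N_i(T)]\le n/2$, then Lemma~\ref{lem:hide} and
the hypothesis give
\[
\Delta T^{3/4}/8\le B(\bm s')(1+e^2)\sqrt T.
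\]
This is false for all large $T$. So eventually $\E_\nu[N_i(T)]>n/2$. Multiplying
by $\Delta_i$ and summing over $i$ proves the theorem with $c=c_1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

\paragraph{Construction.}
Write $\Delta=\Delta_i$, and set
\[
n'=\min\{n,w\},\qquad m=\Big\lfloor\frac w{n'}\Big\rfloor\ge\frac w{2n'},\qquad
p=\frac1{2w},\qquad h=\frac{2\Delta}{1-(1-p)^w}\le6\Delta.
\]
In $\nu'$, each pull of arm $i$ also creates $m$ pieces of size $h/m$. Every
piece has an independent geometric lag on $\{1,2,\dots\}$ with parameter $p$. It
is paid if this lag is at most $w$, and is discarded otherwise. The total reward
of a pull is at most $1/10+1/4+6/10<1$. The added mean is exactly $2\Delta$, and
$d_1\le1+2\Delta w$. Arm $i$ is now optimal, and all other arms have gap at least
$\Delta$.

Let $E=\{N_i(T)<n\}$. Modify the policy so that, after its $n$-th pull of arm
$i$, it plays only arm 1. This does not change the probability of $E$ in either
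instance. Let $P$ and $Q$ be the joint laws of the private randomness and
$Y(1),\dots,Y(T)$ for the modified policy, under $\nu$ and $\nu'$ respectively.

\paragraph{One observation.}
Let $k_t$ count the pulls of arm $i$ in slots $t-w,\dots,t-1$. Then $k_t\le n'$
and $\sum_tk_t\le nw$. We have $Y(1)=0$. For $t\ge2$, under $\nu'$,
\[
Y(t)=b_{a(t-1)}+\xi+Z_t,
\]
where $Z_t$ is the mass of the pieces paid in slot $t$, and $\xi$ is independent
of $Z_t$ and of the observed history.

Condition on the observed history and on which pieces were paid in each earlier
slot. By memorylessness, $Z_t$ is $h/m$ times a binomial variable with at most
$mk_t$ trials and success probability $p$. Here $mk_tp\le1/2$. Hence,
conditionally,
\begin{equation}\label{eq:Z}
\Pr[Z_t=0]\ge\frac12,\qquad
\E[Z_t^2]\le\frac{h^2}{m^2}\cdot\frac32mk_tp\le\frac{27\Delta^2k_t}{mw}.
\end{equation}
The observed history, which includes the private randomness, determines $k_t$.
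So \eqref{eq:Z} remains true given that history alone, and we now condition only
on it.

The density of $Y(t)-b_{a(t-1)}$ is $\phi$ under $P$ and
$\psi=\E[\phi(\cdot-Z_t)]\ge\phi/2$ under $Q$. Therefore
\[
\KL(\phi\|\psi)\le\int\frac{(\phi-\psi)^2}\psi
=\int(\sqrt\phi-\sqrt\psi)^2\big(1+\sqrt{\phi/\psi}\big)^2
\le6\int(\sqrt\phi-\sqrt\psi)^2.
\]
The function $\sqrt\phi$ is absolutely continuous on $\mathbb R$, with
$\|(\sqrt\phi)'\|_2^2=16\pi^2$. Thus
$\|\sqrt\phi-\sqrt{\phi(\cdot-z)}\|_2^2\le16\pi^2z^2$ for every $z$. The map
$\psi\mapsto(\sqrt\phi-\sqrt\psi)^2$ is convex, so
$\KL(\phi\|\psi)\le96\pi^2\E[Z_t^2]$.

\paragraph{All observations.}
By the chain rule and \eqref{eq:Z},
\[
\KL(P\|Q)\le96\pi^2\cdot\frac{27\Delta^2n}m
\le5184\pi^2\Delta^2n\min\{1,n/w\}.
\]
Markov's inequality gives $P(E)\ge1/2$. By data processing,
$\KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2$, so
$Q(E)\ge\frac14e^{-2\KL(P\|Q)}$. On $E$, at least $T/2$ pulls have gap at least
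$\Delta$ in $\nu'$. The lemma follows with $C_0=10368\pi^2$. \qed

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

In case (a), fix $0<\delta<\Delta_2/3$ and let $z=s_1-\delta$. In case (b), we may
assume $d_1<\infty$. There we let $z=s_1$ and fix $\eta>0$ with
\begin{equation}\label{eq:eta}
(1+2\eta)(2^{-1/2}+\eta)^2<A.
\end{equation}
In both cases $F(k+1)/F(k)\to1+\eta$, so this ratio has a finite supremum
$\Gamma$. Also $k\le C_\eta F(k)^{1/4}$, and
$K(t)\triangleq\max\{k\ge0:F(k)\le t\}=O_\eta(\log^2t)$.

Call a non-initial round \emph{pessimistic} if the index of arm 1 is below $z$
when the round starts.

\begin{lemma}\label{lem:opt}
The expected total number of slots in pessimistic rounds is finite in case (a),
and at most $C_\eta e^{C_\eta d_1}$ in case (b).
\end{lemma}

\begin{lemma}\label{lem:up}
Let $T\ge16$ and $\theta_k=2\sum_{l\le k}d(f(l))/F(k)$. There is a random
variable $R\ge0$ with $\E[R^2]\le C_{\eta,N}(\log\log T)^2$ such that
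\[
\hat s_{i,k}\le s_i+\theta_k+R/\sqrt{F(k)}
\]
whenever arm $i$ has completed $k\ge1$ rounds by slot $T$.
\end{lemma}

Fix $i\ge2$. Among its rounds that start by slot $T$ and are not pessimistic, let
the last be its $(k+1)$-th round. Then $N_i(T)$ is at most $F(k+1)$ plus the
number of slots in pessimistic rounds of arm $i$. If $k=0$, then $F(k+1)$ is a
constant. If $k\ge1$, the selection rule and monotonicity in $t$ give
$u_{i,k}(T)\ge z$.

\paragraph{Case (a).}
Since $d(w)=o(w)$, we have $\theta_k\to0$. By Lemma~\ref{lem:up}, one of the
following holds:
\[
\theta_k>\delta,\qquad F(k)\le R^2/\delta^2,\qquad
F(k)\,\kl(s_i+2\delta,s_1-\delta)\le\beta(T).
\]
The first bounds $k$ by a constant independent of $T$. Moreover,
$F(k+1)\le(1+\delta)F(k)+O_\delta(1)$. With Lemma~\ref{lem:opt}, we obtain
\[
\limsup_{T\to\infty}\frac{\E[N_i(T)]}{\log T}\le
\frac{1+\delta}{\kl(s_i+2\delta,s_1-\delta)}.
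\]
Letting $\delta\to0$ proves (a).

\paragraph{Case (b).}
Unless $F(k)\le C_\eta d_1^4$, we have
$\theta_k\le2kd_1/F(k)\le1/\sqrt{F(k)}$. Pinsker's inequality gives
$U(x,y)\le x+\sqrt{y/2}$, so $u_{i,k}(T)\ge s_1$ then implies
\[
\Delta_i\sqrt{F(k)}\le1+R+(2^{-1/2}+\eta)\sqrt{\beta(T)}.
\]
Since $F(k+1)\le(1+2\eta)F(k)+C_\eta$, it follows that
\[
\Delta_i\E[F(k+1)]\le
\big((1+2\eta)(2^{-1/2}+\eta)^2+o(1)\big)\frac{\log T}{\Delta_i}+C_\eta(1+d_1^4).
\]
The $o(1)$ term depends only on $\eta$, $N$ and $T$. By \eqref{eq:eta}, the
coefficient is at most $A$ for $T\ge T_0(A,N)$. For smaller $T$, the regret is at
most $T_0$. Summing over $i$ and adding Lemma~\ref{lem:opt} proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:opt}}

Draw in advance the i.i.d.\ reward vectors for the successive pulls of each arm.
Let $\underline M_k$ be the part of the first $F(k)$ vectors of arm 1 that is paid
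within the round of the corresponding pull. The position of each pull within its
round is deterministic. So $\underline M_k$ is a sum of $F(k)$ independent
$[0,1]$-valued variables, and $M_{1,k}\ge\underline M_k$. By \eqref{eq:d} and
\eqref{eq:means},
\[
\E[\underline M_k]\ge F(k)s_1-g_k,\qquad
g_k\triangleq\sum_{l\le k}\min\{f(l),d(f(l))\}.
\]
Fix $k$ and a real $t\ge1$. By Hoeffding's inequality, outside an event of
probability at most $e^{-\beta(t)}$, if arm 1 completes $k$ rounds then
\begin{equation}\label{eq:opt}
u_{1,k}(t)\ge s_1-\frac{g_k}{F(k)}+\eta\sqrt{\frac{\beta(t)}{F(k)}}.
\end{equation}

In case (a), $g_k/F(k)\le\delta$ for all but finitely many $k$. For those $k$, we
have $u_{1,k}(t)\ge U(0,\beta(t)/F(k))=1-e^{-\beta(t)/F(k)}\ge z$ for all $t$
beyond some $t_0$. In case (b),
$g_k\le\sum_{l\le k}\sqrt{d_1f(l)}\le C_\eta\sqrt{d_1F(k)}$. So the right-hand
side of \eqref{eq:opt} is at least $s_1$ for $t\ge t_0=e^{C'_\eta d_1}$. In both
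cases,
\[
\Pr[\text{arm 1 completes $k$ rounds and }u_{1,k}(t)<z]\le e^{-\beta(t)}
\qquad(k\ge1,\ t\ge t_0).
\]

A non-initial round that starts at $t'$ has length at most $(\Gamma-1)t'$. Hence,
if slot $t\ge\Gamma t_0$ lies in a pessimistic round, then $u_{1,k}(t/\Gamma)<z$
for some $k\le K(t)$. The expected number of slots in pessimistic rounds is
therefore at most
\[
\Gamma t_0+\sum_{t\ge\Gamma}K(t)\,\frac\Gamma t\,e^{-\sqrt{\log(t/\Gamma)}}
\le\Gamma t_0+C_\eta.
\]
This proves both claims. \qed

\subsection{Proof of Lemma~\ref{lem:up}}

Let $K=K(T)$. Every round that starts by slot $T$ does so at a slot
$1+\sum_iF(k_i)$, with $0\le k_i\le K$. So all rounds completed by $T$ belong to a
deterministic family $\mathcal I$ of at most $(K+1)^{N+1}$ intervals.

For a fixed interval $I$, let $\In(I)$ be the sum of the $X_u$ over the pulls
before $I$. Using $e^x\le1+(e-1)x$ on $[0,1]$, \eqref{eq:means} and successive
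conditioning, we get $\E[e^{\In(I)}]\le e^{2d(|I|)}$. Thus
\[
G\triangleq\max_{I\in\mathcal I}\big(\In(I)-2d(|I|)\big)_+
\quad\text{satisfies}\quad\Pr[G>x]\le(K+1)^{N+1}e^{-x}.
\]
Let $\overline M_{i,k}$ be the total mass of the first $F(k)$ reward vectors of
arm $i$. By Hoeffding's inequality,
\[
\Xi\triangleq\max_{i,\,1\le k\le K}
\frac{(\overline M_{i,k}-F(k)s_i)_+}{\sqrt{F(k)}}
\quad\text{satisfies}\quad\Pr[\Xi>x]\le NKe^{-2x^2}.
\]
Every payment in a round comes either from a pull in that round or from an
earlier pull. Therefore
\[
M_{i,k}\le\overline M_{i,k}+\sum_{l\le k}\big(2d(f(l))+G\big).
\]
Since $k\le C_\eta\sqrt{F(k)}$, the claimed inequality holds with
$R=\Xi+C_\eta G$. Integrating the two tail bounds, with $K=O_\eta(\log^2T)$,
gives the bound on $\E[R^2]$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

(i) Take the base instance $\nu$ of Appendix~\ref{app:lb} with all gaps equal to
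$1/10$. Put $c_2=1/(7200C_0)$, and for large $D$ let
\[
T=\lfloor e^{c_2D/A^2}\rfloor,\qquad n=\lfloor300A\log T\rfloor,\qquad
w=\lfloor D\rfloor.
\]
The guarantee on $\nu$ yields an arm $i\ge2$ with
$\E_\nu[N_i(T)]\le100A\log T+10c(1)\le n/2$. The instance $\nu'$ of
Lemma~\ref{lem:hide} has $d_1\le1+D/5\le D$, and all its gaps are at least
$1/10$. Moreover,
\[
C_0\Delta_i^2n^2/w\le1800C_0A^2(\log T)^2/D\le\tfrac14\log T.
\]
The guarantee on $\nu'$ now gives $T^{3/4}/80\le10AN\log T+c(D)$. Hence
$\liminf_{D\to\infty}\log c(D)/D\ge3c_2/(4A^2)$.

(ii) Let $C\ge1$ be the constant of Theorem~\ref{thm:ae}. If $A\ge C$, run AE
with $\lambda=C^2/A^2$. Since $\min\{\Delta_i,\lambda\}\ge\lambda\Delta_i$, the
function $c(D)=CND/\lambda+e^{\lambda D}$ is $A$-attainable. If $1\le A<C$, apply
Theorem~\ref{thm:kl}(b) with leading coefficient $1$. Its exponent is $C_1D$ for
an absolute constant $C_1$, and $C_1\le C_1C^2/A^2$. \qed

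\end{document}
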